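\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Popularity in location games with any number of firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fournier and Schr\"oder solved the Hotelling-Downs duopoly in which uniformly distributed consumers put a weight $a\in(0,1)$ on the market share of the firm they buy from. We study the pure equilibria of their game with any number $n\geq2$ of firms. Optimistic firms never have an equilibrium. Pessimistic firms have one if and only if $n\neq3$ or $a\geq(5-\sqrt{13})/6$. For pessimistic firms, we also find a sharp threshold for concentration: if $a\leq2/7$, all equilibrium market shares are of order $1/n$, whereas if $a>2/7$, a bounded number of firms can hold the whole market however large $n$ is. Finally, we compute their exact price of anarchy whenever $a\geq\frac{n-2}{2(n-1)}$, and we determine all pairs $(n,a)$ for which their price of stability is $1$.
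\end{abstract}

\section{Introduction}

A firm that changes its product may lose the crowd that made the product attractive. When consumers care about popularity, this risk can discourage moves that would be profitable in the classical Hotelling-Downs model. \citet{FS} made this point for two firms. With more firms, the market can react to a move in a new way: the customers of several rivals may regroup around one of them, whose popularity then drives out the firm that moved. We ask how strong the popularity effect must be for such reactions to stabilize a market, or to keep it concentrated.

\medskip\noindent
\underline{Motivating example:} Many free news outlets choose an editorial line, and readers like to read what others read. Without this taste, competition among many outlets gives every reader a nearby outlet and leaves no outlet with a large audience. We will see that, for pessimistic outlets, this prediction holds up to a precise level of conformism and fails beyond it.

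\medskip\noindent
\textbf{Our model.} We keep the game of \citet{FS} and change only the number of firms. Consumers are uniform on $[0,1]$ and value a firm at $a$ times its market share minus its distance. The same locations may lead to several market equilibria. A pessimistic firm evaluates a deviation by the worst of them, and an optimistic firm by the best. All equilibria are in pure strategies.

\medskip\noindent
\textbf{Our results.} Optimistic firms have no equilibrium for any $n\geq2$ (Proposition~\ref{pro:optimistic}). For pessimistic firms we prove the following.
\begin{itemize}
\item An equilibrium exists if and only if $n\neq3$ or $a\geq\frac{5-\sqrt{13}}6\simeq0.2324$ (Theorem~\ref{th:exist}).
\item If $a\leq\frac27$, then in every equilibrium all market shares are of order $1/n$ and every consumer is within $8/n$ of a firm. If $a>\frac27$, both conclusions fail for large $n$: there are equilibria in which the number of occupied locations and the number of firms that sell anything stay bounded (Theorem~\ref{th:conc}).
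\item The price of anarchy has a closed form whenever $a\geq\frac{n-2}{2(n-1)}$ (Theorem~\ref{th:poa}). This range includes every $n$ when $a\geq\frac12$. It also includes every $a$ when $n=2$, where we recover the formula of Fournier and Schr\"oder. We compute the limit of the price of anarchy as $n\to\infty$ for all $a\notin(\frac27,\frac13)$ (Theorem~\ref{th:limit}).
\item The price of stability is $1$ if and only if $a\geq\frac12$, or $a\geq\frac13$ and $n\geq5$ (Theorem~\ref{th:pos}).
\end{itemize}
We leave open the exact values of the two ratios for $n\geq3$ outside these ranges. We do not treat the neutral firms of \citet{FS}, who average over all market equilibria.

\medskip\noindent
\textbf{Related literature.}

The closest work is \citet{FS}, from which we take the model, the behaviors and the welfare criterion. Their Proposition~3.5 characterizes the equilibria of two pessimistic firms, and their Propositions~4.4 and~4.6 give the two efficiency ratios. Their key deviation, to a point just beyond distance $a$ from the opponent, underlies our Proposition~\ref{pro:flank}. We know of no earlier analysis of their game with more than two firms.

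For $a=0$, \citet{EL} showed that a pure equilibrium exists exactly when $n\neq3$. The evenly spaced pairs that we use for small $a$ come from that classical analysis, and our task is to control the market reaction around them. The efficiency of equilibria for $a=0$ is studied by \citet{FSc}. \citet{K} and \citet{PSV} consider several firms under congestion, where the market reaction is unique.

Positive externalities have also been combined with price competition, for instance in the duopoly of \citet{GST}. In \citet{ALP}, consumers are attracted by the number of firms at a location. Equilibria then always exist and the price of stability is $1$, but consumers do not influence one another. Our second result is reminiscent of the natural oligopolies of \citet{SS}, where the number of active firms is bounded for a different reason, namely price competition between qualities.

\section{The model}

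Each of $n\geq2$ firms chooses a location $x_i\in[0,1]$. A unit mass of consumers is spread uniformly on $[0,1]$. If the market shares are expected to be $s\in\mathbb R_+^n$, consumer $v$ obtains $\theta+u_i(v)$ from firm $i$, where $\theta\geq1$, $a\in(0,1)$ and
$$u_i(v)=as_i-|v-x_i|.$$
We write $U=\max_iu_i$. Let $D_x(s)$ be the set of share vectors obtained by measurably assigning each consumer $v$ to a firm that maximizes $u_i(v)$.

\begin{definition}[Market equilibrium]
A vector $s$ is a market equilibrium for $x$ if $s\in D_x(s)$. Firm $i$ is then called active if $s_i>0$.
\end{definition}

For two firms with $x_1\leq x_2$ this is the notion of \citet{FS}, because $u_1-u_2$ is nonincreasing.

\begin{example}
Let $a=\frac13$ and $x=(\frac13,\frac13,\frac23,\frac23)$. Each of $(\frac14,\frac14,\frac14,\frac14)$, $(\frac12,0,\frac12,0)$ and $(1,0,0,0)$ is a market equilibrium. In the last one, an additional firm anywhere in $[0,\frac23]$ could be left without customers.
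\end{example}

\begin{definition}[Firms' behaviors]
A \textbf{pessimistic} firm $i$ values a deviation to $y$ at its smallest share over the market equilibria for $(y,x_{-i})$. An \textbf{optimistic} firm values it at its largest share. A pair $(x,s)$ is a Nash equilibrium (NE) if $s$ is a market equilibrium for $x$ and no firm $i$ values a deviation to some $y\neq x_i$ above $s_i$.
\end{definition}

Define
$$V_i(x)=\sup_{y\in[0,1]}\ \min\{s'_i: s'\text{ is a market equilibrium for }(y,x_{-i})\}.$$
With pessimistic firms, a market equilibrium $s$ for $x$ gives an NE if and only if $s_i\geq V_i(x)$ for all $i$. Including $y=x_i$ in the supremum is harmless, since the minimum is then at most $s_i$.

\section{Characterization of Nash Equilibria}

\subsection{Market equilibria}

The \emph{zone} of firm $i$ is the interval $Z_i=[\ell_i,r_i]=[x_i-as_i,x_i+as_i]$, so that
$$u_i(v)=\min\{v-\ell_i,\ r_i-v\}.$$
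Outside its zone, $u_i(v)=-\dist(v,Z_i)$. For a nonempty finite set $X\subseteq[0,1]$, let $h(X)=\max_{v\in[0,1]}\dist(v,X)$.

\begin{lemma}\label{le:zones}
\begin{enumerate}
\item[(i)] If $r_i<r_j$, all consumers to the right of $\frac{r_i+\ell_j}2$ strictly prefer $j$ to $i$. If $\ell_i<\ell_j$, all consumers to the left of this point strictly prefer $i$ to $j$.
\item[(ii)] If $Z_j\subseteq Z_i$, then $u_i\geq u_j$ everywhere. In a market equilibrium, every active firm $j$ satisfies $U(x_j)=as_j$.
\item[(iii)] Take a market equilibrium of a subset of the firms, and suppose that each remaining firm is located in the zone of a firm of the subset. Giving the remaining firms share $0$ yields a market equilibrium. Conversely, in a market equilibrium each inactive firm is located in the zone of an active firm.
\item[(iv)] Let $X$ be a nonempty set of occupied locations. In a market equilibrium, a customer $v$ of firm $j$ satisfies $|v-x_j|\leq as_j+\dist(v,X)$. Hence $(1-2a)s_j\leq2h(X)$.
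\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $u_i$ gives (i) and the first part of (ii). If $u_i(x_j)>as_j$, then $u_i(v)\geq u_i(x_j)-|v-x_j|>u_j(v)$ for all $v$, so $j$ is inactive. The first part of (iii) follows from (ii). For the converse, $U$ equals the maximum over active firms almost everywhere, hence everywhere, and $U(x_j)\geq0$ for each $j$. Finally, (iv) follows from $U\geq-\dist(\cdot,X)$.
\end{proof}

Two firms with $x_i<x_j$ are \emph{separated} if $x_j-x_i>a|s_i-s_j|$, that is, if neither zone contains the other. Both parts of (i) then apply, with the \emph{cutoff}
\begin{equation}\label{eq:cutoff}
\frac{r_i+\ell_j}2=\frac{x_i+x_j+a(s_i-s_j)}2\in(x_i,x_j).
\end{equation}
If all consecutive firms are separated, their clienteles are the intervals delimited by these cutoffs.

The next lemma lets us construct market equilibria without computing them.

\begin{lemma}\label{le:fix}
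The correspondence $(x,s)\mapsto D_x(s)$ has a closed graph. Let $K\subseteq\mathbb R^n_+$ be nonempty, compact and convex. If $D_x(s)\cap K\neq\emptyset$ for all $s\in K$, then $K$ contains a market equilibrium. In particular, a market equilibrium always exists.
\end{lemma}

\begin{proof}
Group the consumers by their set of best firms. By the supply-demand form of Hall's theorem, a vector $s'$ of the simplex belongs to $D_x(s)$ if and only if, for each set $J$ of firms, $\sum_{i\in J}s'_i$ is at least the mass of consumers whose best firms all lie in $J$. These consumers are defined by a strict inequality between continuous functions, so their mass is lower semicontinuous in $(x,s)$. Thus $D_x(s)$ is convex and the graph is closed. Apply Kakutani's theorem to $s\mapsto D_x(s)\cap K$.
\end{proof}

\subsection{Optimistic firms}

\begin{proposition}\label{pro:optimistic}
For every $n\geq2$ and $a\in(0,1)$, optimistic firms have no NE.
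\end{proposition}

\begin{proof}
Take any $x$, any market equilibrium $s$, and a firm $i$ with $s_i\leq1/n$. Let $X$ be the set of its rivals' locations, and consider the reduced market with one firm at each point of $X$. Suppose that some market equilibrium of the reduced market gives more than $1/n$ to a point $y\neq x_i$. Firm $i$ can move to $y$ and play the role of that firm, by Lemma~\ref{le:zones}(iii), and this is profitable.

Otherwise, since $|X|\leq n-1$, we have $x_i\in X$, and $x_i$ gets at least $2/n$ in every market equilibrium of the reduced market. Move this one firm to a point $y\neq x_i$. If $y$ is close enough to $x_i$, the closed graph property shows that it still gets more than $1/n$, and so its zone contains $x_i$. By Lemma~\ref{le:zones}(iii), the deviation of firm $i$ to $y$ is profitable.
\end{proof}

\subsection{Pessimistic firms}

From now on firms are pessimistic. We begin with the deviations in which a firm moves past all of its rivals.

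\begin{proposition}\label{pro:flank}
Let $p\leq q$ be the leftmost and rightmost locations of the rivals of firm $i$, and let
$$\tau=\frac{\max\{0,\ p-a,\ 1-q-a\}}{1-a}.$$
Then $V_i(x)\geq\tau$, with equality if $q-p\leq a(1-\tau)$.
\end{proposition}

For $n=2$ we have $p=q$, and we recover the characterization in \citet[Proposition~3.5]{FS}. For any $n$, every NE satisfies
\begin{equation}\label{eq:flank}
p\leq a+(1-a)s_i\qquad\text{and}\qquad q\geq(1-a)(1-s_i).
\end{equation}

\begin{proof}
Let firm $i$ move to $y<p-a$ and obtain the share $t$ in some market equilibrium. Each rival $j$ has $\ell_j\geq p-a(1-t)>y$. Lemma~\ref{le:zones}(i) gives $2t\geq y+at+p-a(1-t)$, that is,
\begin{equation}\label{eq:t}
t\geq\frac{y+p-a}{2(1-a)}.
\end{equation}
Letting $y\uparrow p-a$, and arguing symmetrically on the right, gives $V_i\geq\tau$.

Suppose that $q-p\leq a(1-\tau)$. Any $y\in[p-a,q+a]$ is within distance $a$ of $p$ or of $q$. By Lemma~\ref{le:zones}(iii), the corresponding rival can serve the whole market. If $y<p-a$, the duopoly $(y,p)$ is separated, and its market equilibrium satisfies \eqref{eq:t} with equality. Then $t<\tau$, and the zone of the firm at $p$ has radius $a(1-t)\geq q-p$, so all other rivals can be inactive. The case $y>q+a$ is symmetric.
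\end{proof}

\subsubsection{Existence of equilibria}

\begin{theorem}\label{th:exist}
Let $n\geq2$ and $a\in(0,1)$. Pessimistic firms have an NE if and only if
$$n\neq3\qquad\text{or}\qquad a\geq a_3:=\frac{5-\sqrt{13}}6.$$
\end{theorem}

Popularity thus never destroys existence, and it cures the instability of three firms exactly from $a_3$ on. The equilibrium that we construct at $a_3$ is asymmetric: two firms share a location and face a larger competitor. If one of the two moves, its former partner or the competitor absorbs enough demand to make the move unprofitable.

\begin{proof}
We use the equality case of Proposition~\ref{pro:flank} repeatedly. If all firms are at $\frac12$ with equal shares, then $V_i=\max\{0,\frac12-a\}/(1-a)$. This is an NE for $n=2$, and for $n=3$ when $a\geq\frac14$. If $n\geq4$ and $a\geq\frac13$, distribute the firms between $\frac13$ and $\frac23$, with at least two at each point. Then $V_i=0$ for all $i$, so every market equilibrium gives an NE.

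Let $n=3$ and $a_3\leq a<\frac14$. Take
$$x_1=x_2=p=\frac{1-2a}{2-3a},\qquad x_3=q=1-p,\qquad s_1=s_2=\frac{1-a}{4-3a},\qquad s_3=\frac{2-a}{4-3a}.$$
We have $q-p=\frac a{2-3a}>a(s_3-s_2)$, and the cutoff \eqref{eq:cutoff} between $p$ and $q$ equals $s_1+s_2$. So $s$ is a market equilibrium. For firms $1$ and $2$ we have $\tau=\frac{1-3a}{2-3a}$ and $q-p=a(1-\tau)$. The condition $s_1\geq\tau$ is equivalent to $3a^2-5a+1\leq0$, which holds. For firm $3$, we have $V_3=1-\frac p{1-a}\leq\frac12\leq s_3$, because $a\leq\frac13$.

The two remaining cases are proved in the appendix.

\smallskip\noindent
Claim 1: If $n\geq4$ and $a\leq\frac13$, there is an NE.

\noindent
Claim 2: If $n=3$ and $a<a_3$, there is no NE.
\end{proof}

\subsubsection{Market concentration}

\begin{theorem}\label{th:conc}
Suppose that firms are pessimistic.
\begin{enumerate}
\item[(i)] If $a\leq\frac27$, then in every NE each consumer is within distance $8/n$ of a firm, and
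$$\frac1{16n}\leq s_i\leq\frac{38}n\qquad\text{for all }i.$$
\item[(ii)] If $a>\frac27$, there are a finite set $X\subseteq[0,1]$ and an integer $m$, depending only on $a$, with the following property. If all firms are in $X$ and each point of $X$ hosts more than $m$ firms, then every market equilibrium gives an NE. In particular, for all large $n$ there is an NE with at most $|X|$ active firms.
\end{enumerate}
\end{theorem}

Up to $\frac27$, a firm can always find a niche that its rivals' popularity cannot reach, however consumers regroup. Above $\frac27$, there are configurations without any niche. When $a<\frac12$ no single market equilibrium protects the whole line, since the zones have total length $2a$. Different deviations must then be punished by different rivals.

\begin{proof}
(i) Fix a firm $i$, let $X$ be the set of its rivals' locations, and let $h=h(X)$. We show that $V_i\geq h/8$. Let $y$ be the smallest point with $\dist(y,X)=h$. Each rival lies in $[0,y-h]$ or in $[y+h,1]$. Moreover, $y-h\in X$ unless $y=0$, and $y+h\in X$ unless $y=1$.

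\emph{Step 1: a point outside all rival zones.} Place firm $i$ anywhere, take any market equilibrium, and write $w_j=as_j$. Then $s_j\geq\frac72w_j$, and $w_j\leq\frac43h$ by Lemma~\ref{le:zones}(iv).

Let $j$ be a rival on the left and put $\eta=y-r_j$, so that $w_j\geq h-\eta$. Let $h'$ be the maximum of $\dist(\cdot,X)$ on $[0,y-h]$. The choice of $y$ gives $h'<h$. By Lemma~\ref{le:zones}(iv), the customers of $j$ lie to the right of $y-\eta-2w_j-h'$. Suppose that $\eta\leq h$. Then they also lie to the left of $y+\frac{h-\eta}2$. This is trivial if $y=1$, and otherwise it follows by comparing $j$ with a firm at $y+h>r_j$. Therefore
$$\frac72w_j\leq s_j\leq2w_j+\frac{h+\eta}2+h',\qquad\text{and so}\qquad3(h-\eta)\leq h+\eta+2h'.$$
Thus $\eta\geq\frac{h-h'}2$, and this also holds if $\eta>h$. The symmetric argument, with $h$ in place of $h'$, gives $\ell_j\geq y$ for every rival on the right.

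If $y>0$, then for small $\epsilon>0$ the point $y'=y-\epsilon$ lies outside all rival zones, in every market equilibrium and wherever firm $i$ is. If $y=0$, the same holds for $y'=0$, and we set $\epsilon=0$. Indeed, in that case $\frac72w_j\leq s_j\leq x_j+w_j+h\leq2x_j+w_j$, so $w_j<x_j$.

\emph{Step 2: the share obtained at this point.} Let firm $i$ move to $y'$. By comparison with firm $i$, the customers of a rival $j$ on the left now lie to the left of $y-\frac\eta2$. Hence $\frac72w_j\leq2w_j+\frac\eta2+h$, and $w_j\geq h-\eta$ yields $\eta\geq\frac h4$. In the same way, $\ell_j-y\geq\frac{h-\epsilon}4$ for each rival on the right. Firm $i$ serves all consumers who are closer to $y'$ than to every rival zone. Letting $\epsilon\to0$ gives $V_i\geq h/8$.

\emph{Step 3.} Consider an NE and let $h_0=h(\{x_1,\dots,x_n\})\geq\frac1{2n}$. Since $h\geq h_0$, every share is at least $h_0/8\geq\frac1{16n}$. Summing the shares gives $h_0\leq8/n$. By Lemma~\ref{le:zones}(iv), every share is at most $\frac{14}3h_0\leq38/n$.

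\medskip
(ii) Since $2/a<7$, we can choose $k\geq1$ with $5+2\cos\frac\pi{k+1}>\frac2a$. Let $c_j=c\sin\frac{j\pi}{k+1}$ for $0\leq j\leq k+1$, where $c$ is such that $\sum_j3c_j=1$. Cut $[0,1]$ into consecutive blocks of lengths $3c_1,\dots,3c_k$. Let $p_j<q_j$ be the two trisection points of block $j$, and let $X$ be the set of these $2k$ points. The interval
$$I_j=\Big[p_j-\frac{c_{j-1}+c_j}2,\ q_j+c_j+\frac{c_{j+1}}2\Big]\subseteq[0,1]$$
has length
$$|I_j|=\frac{5c_j+c_{j-1}+c_{j+1}}2=\frac{c_j}2\Big(5+2\cos\frac\pi{k+1}\Big)>\frac{c_j}a.$$
Choose $m$ such that $a|I_j|>c_j+a/m$ for all $j$. Each $v\in I_j$ is at least as close to $[p_j,q_j+c_j]$ as to $X$, so $c_j-|v-q_j|\geq-\dist(v,X)$. Therefore
\begin{equation}\label{eq:leader}
a|I_j|-|v-q_j|>\frac am-\dist(v,X)\qquad\text{for all }v\in I_j.
\end{equation}

Consider the market with one firm at $q_j$ and $m$ firms at every other point of $X$. Let $K$ consist of the vectors of the simplex that give at least $|I_j|$ to the firm at $q_j$ and give equal shares to firms with the same location. For $s\in K$, all other firms have expected shares at most $1/m$. By \eqref{eq:leader}, the firm at $q_j$ serves all of $I_j$. The demand at each other point can be split equally, so $K$ contains a market equilibrium by Lemma~\ref{le:fix}. In it, the zone of the firm at $q_j$ covers the last two thirds of block $j$. Symmetrically, a firm at $p_j$ can cover the first two thirds.

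After any deviation, at least $m$ rivals remain at each point of $X$. Choose among the market equilibria above one in which a zone contains the new location. By Lemma~\ref{le:zones}(iii), the deviator and all unused rivals can be inactive. Hence $V_i=0$ for all $i$. For the last assertion, take a market equilibrium with one firm per point of $X$ and extend it by zeros.
\end{proof}

\section{Welfare analysis}

\subsection{Social welfare}

The welfare $W$ is the total utility of the consumers. In a market equilibrium, $W=\theta+\int_0^1U$. Let $W^*$ be the maximum welfare over all locations and all assignments of consumers. When an NE exists, define
$$PoA_n(a,\theta)=\frac{W^*}{\min_{NE}W},\qquad PoS_n(a,\theta)=\frac{W^*}{\max_{NE}W}.$$
The extrema are attained: by Lemma~\ref{le:fix} each $V_i$ is lower semicontinuous, so the set of NE is compact.

\begin{proposition}\label{pro:opt}
If $a\leq\frac14$, then $W^*=\theta+(a-\frac14)/n$, and at every optimum each active firm serves an interval centered at its location. If $a>\frac14$, then $W^*=\theta+a-\frac14$, and at every optimum a single firm located at $\frac12$ serves the whole market.
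\end{proposition}

\begin{proof}
The total distance from a firm to a clientele of mass $s_i$ is at least $s_i^2/4$, with equality only for a centered interval, up to a null set. So $W\leq\theta+(a-\frac14)\sum_is_i^2$. The sum of squares ranges from $1/n$, for equal shares, to $1$, for a monopoly.
\end{proof}

\subsection{Pessimistic firms}

\subsubsection{Price of anarchy}

Define
$$\lambda=a+(n-2)\Big(a-\frac12\Big),\qquad N=\max\{n-2,\,2\lambda\},\qquad f(\xi)=a\xi-\lambda^2\xi^2.$$
Note that $0<N<n$, and that $\lambda\geq0$ if and only if $a\geq\frac{n-2}{2(n-1)}$.

\begin{theorem}\label{th:poa}
Suppose that firms are pessimistic and $a\geq\frac{n-2}{2(n-1)}$. Then
$$PoA_n(a,\theta)=\frac{W^*}{\theta-\frac14+F},\qquad\text{where}\quad
F=\begin{cases}f(1/n)&\text{if }n=2\text{ or }a\leq\frac12,\\[2pt]
\min\{f(1/n),f(1/N)\}&\text{otherwise.}\end{cases}$$
\end{theorem}

For $n=2$, the denominator is $\theta-(1-a)^2/4$, as in \citet[Proposition~4.4]{FS}. The value $f(1/n)$ corresponds to all firms sharing one location, as far from the center as is stable. The value $f(1/N)$ has no counterpart in the duopoly: two small firms stand between the others and the center, which allows the others to stay even further out.

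\begin{proof}
\emph{Attainment.} Put all firms at $x^*=\frac12-\frac\lambda n=(1-a)(1-\frac1n)$, with equal shares. Proposition~\ref{pro:flank} gives $V_i=1/n$. This is an NE with $\int U=f(1/n)-\frac14$.

Now let $n\geq3$ and $a>\frac12$, and set $\mu=\frac12(1-\frac{n-2}N)\in[0,\frac1n)$. Put $n-2$ firms at $z=\frac12-\frac\lambda N\geq0$, each with share $1/N$. Put two firms at
$$z'=z+a\Big(\frac1N-\mu\Big)=(1-a)(1-\mu),$$
each with share $\mu$. The firms at $z$ are optimal for all consumers, and the consumers in $[z',1]$ are indifferent between all firms. As $\mu\leq\frac13$ and $a>\frac12$, we have $1-z'\geq2\mu$, so this is a market equilibrium. In Proposition~\ref{pro:flank}, every firm has $q=z'\leq a$, $\tau=\mu$ and $q-p\leq a(1-\mu)$. So this is an NE, with $\int U=f(1/N)-\frac14$.

\emph{Lower bound.} Take any NE. We show that $\int U+\frac14\geq F$. Consider the distinct zones that are maximal for inclusion, with centers $z_1<\dots<z_k$ and radii $H_1,\dots,H_k$. The corresponding firms are separated. Their cutoffs divide $[0,1]$ into intervals $I_\nu\ni z_\nu$, with $U(v)=H_\nu-|v-z_\nu|$ on $I_\nu$. If $Z_i$ is contained in the $\nu$-th maximal zone, then $as_i\leq H_\nu$ and the customers of $i$ lie in $I_\nu$. Therefore
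\begin{equation}\label{eq:Hbar}
\bar H:=\sum_\nu H_\nu|I_\nu|\geq a\sum_is_i^2\geq\frac an.
\end{equation}
Split each $I_\nu$ at $z_\nu$. Then $\int U$ equals $\bar H$ minus half the sum of the squared lengths of the pieces. If no piece is longer than $\frac12$, we get $\int U+\frac14\geq a/n\geq F$.

Otherwise one piece has length $\frac12+e$ with $0<e\leq\frac12$, and $\int U+\frac14\geq\bar H-e^2$. After a reflection, this piece is the right part of some $I_\nu$. If $\nu<k$, evaluating $U$ at its right end gives $H_\nu-(\frac12+e)\geq H_{\nu+1}-(\frac12-e)$. Two shares then differ by at least $2e/a$. So $a\sum_is_i^2\geq a/n+2e^2/a$, and again $\int U+\frac14\geq a/n$.

It remains to treat $\nu=k$. Write $z=z_k=\frac12-e$, $H=H_k$ and $\xi=\max\{H,\bar H\}/a\geq1/n$. Since also $U(v)\geq H-|v-z|$ everywhere,
\begin{equation}\label{eq:low}
\int U+\frac14\geq a\xi-e^2.
\end{equation}
We are done if $e\leq\lambda/n$, so assume that $e>\lambda/n$, that is, $z<x^*$. Order the firms by location, and let $\sigma=\min_is_i$ and $\mu=\frac12(s_{n-1}+s_n)$. By \eqref{eq:flank},
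$$x_n\geq(1-a)(1-\sigma),\qquad x_n\geq(1-a)(1-s_{n-1}),\qquad x_{n-1}\geq(1-a)(1-s_n).$$
Every firm satisfies $x_i+as_i\leq z+H$. The first inequality, and the average of the other two, thus give
\begin{equation}\label{eq:e}
e\leq H+\Big(a-\frac12\Big)(1-2\sigma)\qquad\text{and}\qquad e\leq H+\Big(a-\frac12\Big)(1-2\mu).
\end{equation}

Case 1: $a\leq\frac12$ or $\mu\geq\frac1n$. This covers $n=2$. One of the inequalities \eqref{eq:e} gives $e\leq H+\frac{\lambda-a}n$. Hence $H-\frac an\geq e-\frac\lambda n\geq e^2-\frac{\lambda^2}{n^2}$, and the right side of \eqref{eq:low} is at least $f(1/n)$.

Case 2: $a>\frac12$ and $\mu<\frac1n$. Let $\bar s=\frac{1-2\mu}{n-2}$. The second inequality in \eqref{eq:e} reads
\begin{equation}\label{eq:mix}
e\leq a\cdot\frac Ha+(\lambda-a)\bar s.
\end{equation}
We claim that $e\leq\lambda\xi$. This is clear if $\bar s\leq H/a$, so assume that $\bar s>H/a$. We have $x_n\geq x^*>z$, and $z$ is the location of a firm, so $x_{n-1}\geq z$. By Lemma~\ref{le:zones}(ii), an active firm with $x_i\geq z$ has $as_i=H-(x_i-z)$, so its customers lie in $I_k$. Applying this to firms $n-1$ and $n$ improves \eqref{eq:Hbar} to
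$$\xi\geq\frac{\bar H}a\geq2\mu\frac Ha+\sum_{i\leq n-2}s_i^2\geq2\mu\frac Ha+(1-2\mu)\bar s.$$
Multiply by $\lambda$ and compare with \eqref{eq:mix}. Both expressions combine $H/a$ and $\bar s$ with total weight $\lambda$. The weights on the smaller number $H/a$ satisfy $2\mu\lambda\leq2\lambda/n\leq a$. The claim follows.

If $\xi\leq1/N$, the right side of \eqref{eq:low} is at least $f(\xi)$, and $f(\xi)\geq F$ by concavity. If $\xi>1/N$, then
$$e\leq\frac\lambda N+a\Big(\xi-\frac1N\Big).$$
This follows from $e\leq\frac12$ when $N=2\lambda$, and from $e\leq H+a-\frac12$ when $N=n-2$. Both $e$ and $\lambda/N$ lie in $[0,\frac12]$, so $e^2\leq\lambda^2/N^2+a(\xi-1/N)$. The right side of \eqref{eq:low} is then at least $f(1/N)$.
\end{proof}

For a large number of firms we can cover more values of $a$.

\begin{theorem}\label{th:limit}
For pessimistic firms,
$$\lim_{n\to\infty}PoA_n(a,\theta)=\begin{cases}
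1&\text{if }a\leq\frac14,\\[4pt]
\dfrac{\theta+a-\frac14}\theta&\text{if }\frac14\leq a\leq\frac27,\\[10pt]
\dfrac{\theta+a-\frac14}{\theta-a^2-(\frac12-a)^2}&\text{if }\frac13\leq a\leq\frac12,\\[12pt]
\dfrac{\theta+a-\frac14}{\theta-\frac14-(a-\frac12)^2}&\text{if }a\geq\frac12.
\end{cases}$$
For $a\leq\frac27$, the price of stability has the same limit.
\end{theorem}

For $\frac14<a\leq\frac27$, consumers would be best served by a monopoly, yet every equilibrium with many firms is fragmented.

\begin{proof}
If $a\leq\frac27$, Theorem~\ref{th:conc}(i) gives $-8/n\leq U\leq38a/n$ in every NE, so $W\to\theta$. The case $a\geq\frac12$ follows from Theorem~\ref{th:poa}.

Let $\frac13\leq a<\frac12$ and $n\geq4$, and put $C(\alpha)=\alpha^2+(\frac12-\alpha)^2$. Divide the firms as evenly as possible between $a$ and $1-a$, and let $\lfloor n/2\rfloor$ firms at each point share half of the market equally. By Proposition~\ref{pro:flank} all $V_i$ vanish. This is an NE, and its welfare tends to $\theta-C(a)$.

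Conversely, take any NE and a firm $i$ with $s_i\leq1/n$. Let $X$ be the set of its rivals' locations, and let $\alpha=a+2/n$. By \eqref{eq:flank}, the two end gaps $\gamma=\min X$ and $\gamma'=1-\max X$ are at most $\alpha$.

Let $p<q$ be consecutive points of $X$ with $q-p>\frac43a$, and consider any market equilibrium after any move of firm $i$. A rival $j$ with $x_j\leq p$ has $r_j<q$. Hence $2s_j\leq p+as_j+q$, that is, $as_j\leq\frac{a(p+q)}{2-a}$. Likewise, $as_j\leq\frac{a(2-p-q)}{2-a}$ if $x_j\geq q$. These two bounds add up to $\frac{2a}{2-a}\leq\frac43a$. So a fixed open interval of length $q-p-\frac43a$ never meets a rival zone, and firm $i$ secures half of this length by moving to its midpoint. Thus all interior gaps of $X$ are at most $\frac43a+\frac2n\leq\frac43\alpha$.

Let $M=1-\gamma-\gamma'\geq1-2\alpha$ be the total length of the interior gaps. We have $W\geq\theta-L$, where
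$$L=\int_0^1\dist(v,X)\,dv\leq\frac{\gamma^2+\gamma'^2}2+\min\Big\{\frac{M^2}4,\frac{\alpha M}3\Big\}.$$
Since $(\alpha-\gamma)(\alpha-\gamma')\geq0$, we get $L\leq\frac12\alpha^2+\frac12(1-\alpha-M)^2+\frac14M^2$. This convex function of $M$ equals $C(\alpha)$ at $1-2\alpha$ and at $\frac{1+2\alpha}3$. So $L\leq C(\alpha)$ if $M\leq\frac{1+2\alpha}3$. For larger $M$,
$$L\leq\frac{\alpha(1-M)}2+\frac{\alpha M}3\leq\frac{4\alpha-\alpha^2}9=C(\alpha)-\frac{76\alpha^2-52\alpha+9}{36}<C(\alpha).$$
Hence $W\geq\theta-C(a+2/n)$ in every NE.
\end{proof}

\subsubsection{Price of stability}

\begin{theorem}\label{th:pos}
Pessimistic firms have an NE with welfare $W^*$, that is, $PoS_n(a,\theta)=1$, if and only if $a\geq\frac12$, or $a\geq\frac13$ and $n\geq5$.
\end{theorem}

For $\frac13\leq a<\frac12$, the optimum is sustained by firms that sell nothing. If one of them moves toward an end of the market, consumers can regroup around another.

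\begin{proof}
If $a\geq\frac12$, put all firms at $\frac12$. If $a\geq\frac13$ and $n\geq5$, put two firms at $\frac13$, two at $\frac23$ and the rest at $\frac12$. In both cases all $V_i$ vanish by Proposition~\ref{pro:flank}, and one firm at $\frac12$ can serve the whole market.

Conversely, suppose that $a<\frac12$ and that some NE is optimal.

Case 1: $a\leq\frac14$. All firms are active by Theorem~\ref{th:conc}(i), and they serve centered intervals. At the boundary between two neighbors, $(a-\frac12)s_i=(a-\frac12)s_{i+1}$. So $s_i=1/n$ and $x_i=\frac{2i-1}{2n}$. Move firm $1$ to the right by a small $\epsilon\geq0$. By Lemma~\ref{le:zones}(iv), $as_j\leq\frac1{2n}+\epsilon$ for all $j$ in every market equilibrium, so consecutive firms are separated. With $b_0=0$ and $b_n=1$, the cutoffs solve
$$ab_{i-1}+2(1-a)b_i+ab_{i+1}=x_i+x_{i+1}\qquad(1\leq i<n).$$
The matrix $A$ of this system is symmetric and strictly diagonally dominant with a positive diagonal, hence positive definite. The market equilibrium is therefore unique, and the move raises $s_1=b_1$ by $\epsilon(A^{-1})_{11}$. This is positive for $\epsilon>0$, a contradiction.

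Case 2: $\frac14<a<\frac12$. A firm at $\frac12$ serves everybody, and the others lie in its zone $[\frac12-a,\frac12+a]$. By \eqref{eq:flank}, every inactive firm has a rival in $[0,a]$ and a rival in $[1-a,1]$. These rivals are inactive too, so each of the two intervals contains at least two firms. Thus $n\geq5$.

Suppose that $a<\frac13$, and place an inactive firm at $0$. It must remain inactive in some market equilibrium, so there $0\in Z_j$ for some rival $j$. With $w=as_j$, we have $\frac16<x_j\leq w<s_j/3$. In particular, $s_j>\frac12$ and $r_j\leq2w$. If $r_j<\frac12$, comparing $j$ with the firm at $\frac12$ gives $s_j<\frac12$, which is false. Hence $w\geq\frac14$. On the other hand, $r_j\leq2a<1-a$, and some rival lies in $[1-a,\frac56]$. Comparing $j$ with this rival gives $3w<s_j\leq w+\frac5{12}$. So $w<\frac5{24}$, a contradiction.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Claim 1 in Theorem~\ref{th:exist}]
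Let $n\geq4$, $a\leq\frac13$ and $k=\lceil n/2\rceil$. Multiplying all lengths and shares by $k$ does not change the consumers' choices, so we work on $[0,k]$. Site $j$ is the point $z_j=j-\frac12$, for $1\leq j\leq k$. Put two firms at each site, except that site $2$ hosts a single firm if $n$ is odd.

If the firms at site $j$ have expected share $s_j$ each, and consecutive sites are separated, the demand at site $j$ is
\begin{equation}\label{eq:site}
1+as_j-\frac a2(s_{j-1}+s_{j+1}),\qquad\text{where }s_0=s_1,\ s_{k+1}=s_k.
\end{equation}
In all applications of this formula below, expected shares differ by less than $2$, so separation holds.

\emph{Step 1: the equilibrium shares.} If $n$ is even, give each firm $\frac12$. If $n$ is odd, consider expected shares that are equal within each site, with
$$s_2\in\Big[1,\frac{13}{10}\Big],\qquad s_j\in\Big[\frac12-\frac a4,\frac8{15}\Big]\quad(j\neq2).$$
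By \eqref{eq:site}, the demand at site $2$ lies between $1$ and $1+a(\frac45+\frac a4)\leq\frac{13}{10}$. The demand at any other site is at most $1+a(\frac1{30}+\frac a4)\leq\frac{16}{15}$ and at least
$$1+a\Big(\frac12-\frac a4\Big)-\frac a2\Big(\frac{13}{10}+\frac8{15}\Big)\geq1-\frac a2.$$
We split it equally, and Lemma~\ref{le:fix} gives a market equilibrium within these bounds. In it, $(2-a)s_j\leq1-\frac a2s_2\leq1-\frac a2$ for $j=1,3$. Thus $s_1,s_3\leq\frac12$, and \eqref{eq:site} yields
$$s_2\geq T:=\frac{1-a/2}{1-a}\in\Big[1,\frac54\Big].$$
It therefore suffices to hold a deviating paired firm to $\frac12-\frac a4$, and the deviating single firm to $T$.

After a deviation to $y$, we keep one rival at each occupied site and call it the incumbent. The other rivals can be inactive by Lemma~\ref{le:zones}(iii). From now on $s_j$ is the expected share of the incumbent at site $j$, and $t$ is that of the deviator. If the deviator's zone lies strictly between consecutive occupied sites $j<j'$, then by Lemma~\ref{le:zones}(i) all its customers satisfy
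\begin{equation}\label{eq:entrant}
\frac{z_j+y+a(s_j-t)}2\leq v\leq\frac{y+z_{j'}+a(t-s_{j'})}2.
\end{equation}
Its demand is thus at most the positive part of $\frac12(z_{j'}-z_j)+at-\frac a2(s_j+s_{j'})$. If its zone lies strictly to the left of site $1$, its demand is at most $\frac12(y+at+\frac12)$. The right end is symmetric. Expected shares for which we state no bounds range over $[0,k]$.

\emph{Step 2: a paired firm deviates.} All sites remain occupied, and the incumbents alone have the market equilibrium $s_j=1$. So the deviator can be inactive if $y$ is within distance $a$ of a site. Assume that it is not.

If $y<\frac12-a$ and $t\leq\frac12-\frac a4$, the deviator's demand is at most $\frac12(1-a+\frac a2)=\frac12-\frac a4$, and Lemma~\ref{le:fix} applies. The right end is symmetric.

If $y$ lies between sites $j$ and $j+1$, define $K$ by
$$0\leq t\leq\frac12-\frac a4,\qquad s_i\in\Big[\frac12,\frac54\Big]\text{ for all }i,\qquad s_j+s_{j+1}\geq\frac{3-a}2.$$
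The cutoffs between incumbents are within $\frac{3a}8$ of the integers. So, ignoring the deviator, each incumbent's demand lies in $[\frac34,\frac54]$, and incumbents $j$ and $j+1$ together have at least $2-\frac{3a}4$. By \eqref{eq:entrant}, the deviator serves only consumers in $[z_j+\frac a2,z_{j+1}-\frac a2]$, with a total mass of at most
$$\frac12+a\Big(\frac12-\frac a4\Big)-\frac{a(3-a)}4=\frac12-\frac a4.$$
Incumbents $j$ and $j+1$ each keep at least $\frac12-\frac{3a}8+\frac a2\geq\frac12$. Together they keep at least $2-\frac{3a}4-(\frac12-\frac a4)=\frac{3-a}2$. By Lemma~\ref{le:fix}, $K$ contains a market equilibrium.

\emph{Step 3: the single firm deviates.} Site $2$ is now empty. Ignoring the deviator, the demands at sites $1$ and $3$ are
$$\frac32+\frac a2(s_1-s_3)\qquad\text{and}\qquad\frac32+\frac a2(s_3-s_1)+\frac a2(s_3-s_4),$$
and \eqref{eq:site} holds for $4\leq j\leq k$. Since $a\leq\frac13$, these formulas preserve the bounds
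$$s_1\in\Big[\frac54,\frac32\Big],\qquad s_3\in\Big[\frac32,\frac74\Big],\qquad s_j\in\Big[\frac34,\frac54\Big]\quad(4\leq j\leq k).$$
The incumbents therefore have a market equilibrium within these bounds. So the deviator can be inactive if $y$ is within $\frac{5a}4$ of site $1$, within $\frac{3a}2$ of site $3$, or within $\frac{3a}4$ of another occupied site. Assume that it is not.

If $y\notin(z_1,z_3)$, impose only $t\leq\frac34$. The deviator's zone contains no occupied site, so its demand is at most $\frac12+at\leq\frac34$. Lemma~\ref{le:fix} holds it to $\frac34<T$.

If $y\in(z_1,z_3)$, define $K$ by
$$0\leq t\leq T,\qquad s_1,s_3\in\Big[\frac12,2\Big],\qquad s_j\in\Big[\frac12,\frac54\Big]\quad(4\leq j\leq k).$$
The demands at sites $1$ and $3$ are at most $\frac32+\frac{3a}2\leq2$. As $t\leq\frac54$, \eqref{eq:entrant} applies. The deviator serves only consumers in $[z_1,z_3-\frac{3a}8]$, with a total mass of at most $1+aT-\frac a2=T$. Incumbent $1$ keeps $[0,\frac12]$, and incumbent $3$ keeps $[z_3-\frac{3a}8,z_3+\frac12-\frac{3a}8]$. The other demands lie in $[1-\frac{9a}8,1+\frac{3a}4]\subseteq[\frac12,\frac54]$. So $K$ contains a market equilibrium.
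\end{proof}

For Claim 2 we need two sharper bounds on deviations. Put $\delta=(2-a)(2-3a)$. If three firms at $y<p<q$ are separated in a market equilibrium, their cutoffs solve
\begin{equation}\label{eq:three}
2(1-a)b_1+ab_2=y+p,\qquad ab_1+2(1-a)b_2=p+q-a.
\end{equation}
For $a<\frac14$, the leftmost firm then has the share
$$B(y)=\frac{2(1-a)(y+p)-a(p+q-a)}\delta.$$

\begin{lemma}\label{le:three}
Let $n=3$ and $a<\frac14$. Let the rivals of firm $i$ be at $p\leq q$, and let $d=q-p$.
\begin{enumerate}
\item[(i)] If $p>a$ and $(1-a)d>a(1-p)$, then $V_i\geq B(p-a)$.
\item[(ii)] If $d>a$, then $\delta V_i\geq2(1-a)(1-a-d)+2(1-2a)|p+q-1|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(t,s_p,s_q)$ be any market equilibrium after a move to $y$.

(i) Take $y$ slightly below $p-a$. By \eqref{eq:t}, $a|s_p-s_q|\leq a(1-t)<d$. Also $p-y>a$. So the firms are separated and $t=B(y)$. Let $y\uparrow p-a$.

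(ii) Let $s^*=\frac{p+q-a}{2(1-a)}$ and $y^*=p-as^*$. Then
$$4(1-a)y^*=2(1-a)(1-a-d)+2(1-2a)(p+q-1).$$
By symmetry it suffices to show that $\delta V_i\geq4(1-a)y^*$. We may assume that $y^*>0$, and we take $0\leq y<y^*$.

The two rivals are separated, as $d>a$. If $s_p>0$, then $y+at\leq r_p$ by Lemma~\ref{le:zones}(ii). The firm at $q$ then serves exactly the consumers to the right of its cutoff with $p$. Thus $2(t+s_p)=p+q+a(s_p-s_q)$, which gives $s_p=s^*-\frac{2-a}{2(1-a)}t$. Whether or not $s_p>0$, we get $y<y^*\leq\ell_p<\ell_q$, and Lemma~\ref{le:zones}(i) yields
$$(2-a)t\geq y+p-as_p.$$
If $s_p>0$, substitution gives $\delta t\geq2(1-a)(y+y^*)$. If $s_p=0$, we get $\delta t\geq(2-3a)(y+y^*+as^*)$. This implies the same bound, because $s^*>\frac p{1-a}$ gives $(2-3a)s^*\geq2p-2as^*\geq y+y^*$. Let $y\uparrow y^*$.
\end{proof}

\begin{proof}[Proof of Claim 2 in Theorem~\ref{th:exist}]
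Let $a<a_3$, so that $a<0.235$ and $3a^2-5a+1>0$. Suppose that $(x,s)$ is an NE with $x_1\leq x_2\leq x_3$.

All firms are active. Indeed, by \eqref{eq:flank} an inactive firm would have its rivals in $[0,a]$ and $[1-a,1]$. Their zones could never reach $\frac12$, so moving there would be profitable.

By Lemma~\ref{le:zones}(ii), $x_{i+1}-x_i\geq a|s_{i+1}-s_i|$. Call the pair $(i,i+1)$ \emph{tied} if equality holds. Both $\ell_i$ and $r_i$ are nondecreasing in $i$. So if the pair $(i,i+1)$ is separated, Lemma~\ref{le:zones}(i) shows that its cutoff equals $s_1+\dots+s_i$.

\medskip
Case 1: both pairs are tied. Let $\sigma\leq\frac13$ be the share of a smallest firm, and let $d$ be the distance between its two rivals. The ties give $d\leq a(1-3\sigma)$, whether this firm is in the middle or at an end. Adding the inequalities \eqref{eq:flank} gives $2(1-a)\sigma\geq1-2a-d$. Hence $(2-5a)\sigma\geq1-3a$. With $\sigma\leq\frac13$ this forces $a\geq\frac14$, a contradiction.

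\medskip
Case 2: both pairs are separated. Let $d=x_3-x_1$ and $e=|x_1+x_3-1|$. By \eqref{eq:three},
\begin{equation}\label{eq:shares}
s_2=\frac{d-a}{2-3a},\qquad(2-a)(s_3-s_1)=2-x_1-2x_2-x_3.
\end{equation}
In particular $d>a$. Lemma~\ref{le:three}(ii), applied to firm $2$, gives
$$(4-3a)(d-2a)\geq2-10a+7a^2+2(1-2a)e.$$
For $a<0.235$, we have $2-10a+7a^2>0$ and $\frac{2(1-2a)}{4-3a}\geq0.3$. Thus
\begin{equation}\label{eq:wide}
d-2a>0.3\,e.
\end{equation}
By symmetry, assume that $x_2-x_1\geq x_3-x_2$. Then $x_2-x_1>a$, so $s_1=B(x_1)<B(x_2-a)$, where $B$ refers to the rivals $x_2,x_3$. Lemma~\ref{le:three}(i) therefore forces $x_3-x_2\leq\frac{a(1-x_2)}{1-a}$. The first cutoff gives $x_2-x_1=2x_2-2s_1+a(s_1-s_2)$. Hence
$$d\leq2x_2+\frac{a(1-x_2)}{1-a}-2s_1+a(s_1-s_2).$$
The right side increases with $x_2$, and $x_2\leq a+(1-a)s_1$ by \eqref{eq:flank}. Substituting gives $d\leq a(2+s_3-s_1)$. By \eqref{eq:shares} and $2x_2\geq x_1+x_3$, we obtain $d-2a\leq\frac{2a}{2-a}e\leq0.3\,e$. This contradicts \eqref{eq:wide}.

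\medskip
Case 3: exactly one pair is tied, say $(1,2)$. Let $\sigma$ be the share of the smaller of these two firms, choosing either one if the shares are equal. Let the other have share $\sigma+\epsilon$ and location $p$, and let $q=x_3$. In both possible orders, $r_2=p+a(\sigma+\epsilon)$ and $x_2\leq p+a\epsilon$. The cutoff between firms $2$ and $3$ equals $2\sigma+\epsilon$, which reads
\begin{equation}\label{eq:c1}
p+q=a+(4-3a)\sigma+2(1-a)\epsilon.
\end{equation}
Applying \eqref{eq:flank} to the smaller firm and to firm $3$, respectively, gives
\begin{gather}
p\leq a+(1-a)\sigma,\qquad q\geq(1-a)(1-\sigma),\label{eq:c2}\\
p\geq2(1-a)\sigma+(1-2a)\epsilon.\label{eq:c3}
\end{gather}

Suppose first that $(1-a)(q-p)\leq a(1-p)$. With the bound on $p$ in \eqref{eq:c2}, this gives $q\leq2a+(1-2a)\sigma$. Inserting both upper bounds in \eqref{eq:c1} gives $\sigma\leq a$. Comparing the two bounds on $q$ then gives $1-3a\leq(2-3a)\sigma\leq(2-3a)a$. This contradicts $3a^2-5a+1>0$.

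Suppose now that $(1-a)(q-p)>a(1-p)$. By \eqref{eq:c1} and \eqref{eq:c3},
\begin{equation}\label{eq:c4}
q\leq a+(2-a)\sigma+\epsilon.
\end{equation}
With \eqref{eq:c2} and \eqref{eq:c3}, this yields $1-2a\leq(3-2a)\sigma+\epsilon\leq2p$, so $p>a$. By Lemma~\ref{le:three}(i), $\sigma\geq B(p-a)$, which by \eqref{eq:c1} means $2p\leq a+2\sigma+a\epsilon$. Combining this with \eqref{eq:c3} gives $(2-4a)\sigma+(2-5a)\epsilon\leq a$. As $a<0.235$, it follows that $\sigma+\frac34\epsilon<0.222$. Then \eqref{eq:c1} and \eqref{eq:c4} give
$$p+q<a+0.222(4-3a)<1,\qquad q<a+0.222(2-a)<0.63.$$
Hence $1-q>a$ and $(1-a)(q-p)>aq$, so the mirror image of Lemma~\ref{le:three}(i) applies as well. Using \eqref{eq:c1} again,
$$\delta\sigma\geq2(1-a)(2-2q-a)-a(2-p-q-a)\geq4(1-a)(1-a-q)+a(4-3a)\sigma.$$
Since $\delta-a(4-3a)\leq4(1-a)(1-2a)$, we conclude that
$$q\geq1-a-(1-2a)\sigma>1-a-0.222(1-2a)>0.64.$$
This contradicts $q<0.63$.
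\end{proof}

\end{document}
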